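# ON A SHORT PROOF OF "DEGENERACY" IN THE CANDECOMP/PARAFAC MODEL WHEN NO OPTIMAL SOLUTION EXISTS

Claude

*Autonomous unpublished manuscript*

Krijnen, Dijkstra, and Stegeman (2008) proved that if the CANDECOMP/PARAFAC (CP) least squares criterion does not attain its infimum, then every sequence decreasing the criterion to that infimum degenerates. The largest factor magnitude tends to infinity, and the factors, as well as the normalized columns of each parameter matrix, become nearly linearly dependent. We give an elementary proof of the whole statement. Divergence follows from the usual compactness argument. The near dependencies are then read off from the model equation at a single position, where an entry of a rank-1 term is largest in absolute value. No Hadamard products, unfoldings, or matrix inequalities are needed. The same quantity shows that an optimal solution exists if one parameter matrix is constrained to be column-wise orthonormal, or all three to be non-negative.

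Key words: Candecomp, Parafac, degeneracy, diverging components, fibers.

## 1. Introduction

The CANDECOMP/PARAFAC (CP) model of Carroll and Chang (1970) and Harshman (1970) approximates a real $I\times J\times K$ array $\underline X$ by a prescribed number $R$ of rank-1 terms. With $\circ$ for the outer product, it reads

$$\underline X=\sum_{r=1}^R \boldsymbol a_r\circ\boldsymbol b_r\circ\boldsymbol c_r+\underline E. \tag{1}$$

The vectors are the columns of the parameter matrices $\boldsymbol A$, $\boldsymbol B$, and $\boldsymbol C$, and the criterion to be minimized is the sum of squared entries of $\underline E$.

This criterion may have no minimum (De Silva & Lim, 2008). Kruskal, Harshman, and Lundy (1989) associated this with "degeneracy", in which some terms of (1) grow very large and nearly cancel. Krijnen, Dijkstra, and Stegeman (2008) established the connection in general. If the infimum is not attained, then along any sequence decreasing the criterion to its infimum the parameters diverge (their Theorem 1), the factors become nearly dependent (their Corollary 1), and each normalized parameter matrix becomes nearly rank deficient (their Corollary 2).

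The divergence is a matter of compactness, and it also appears in De Silva and Lim (2008). The work lies in the rank deficiency. Krijnen et al. first bound the smallest eigenvalue of the Gram matrix of the factors. They then write this matrix as the Hadamard product of three Gram matrices and apply an eigenvalue inequality of Schur (1911). Zhou, Wong, and He (2020) obtain analogous results for tensor regression. Kindermann and Navasca (2011) show that a Khatri–Rao product of two parameter matrices loses rank in the limit.

The argument closest to the present one is that of Cohen and Gillis (2018). To prove existence of optimal solutions in a dictionary-constrained CP model, they unfold the array into a matrix and bound the free parameters by the size of the data divided by the smallest singular value of one parameter matrix. Such an estimate can replace Schur's inequality, and it gives the shortest route to the rank deficiency that we know from the literature.

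We show that the unfolding can be dropped too. One of its columns suffices, and one position in the array supplies the right column for all three modes. The idea is that a bounded linear combination of unit vectors with a huge coefficient is a near dependency, and that the model equation already displays such combinations.

Section 2 fixes notation. Section 3 proves the three results of Krijnen et al. together. Section 4 derives the known existence results under orthonormality and non-negativity, and Section 5 compares the proofs. The only result we use without proof is that a continuous function has a minimum on a nonempty compact set.

## 2. Notation

We write $\|\cdot\|$ for the square root of the sum of squared entries of a vector or array. Following Krijnen et al. (2008), we scale the columns of $\boldsymbol A$ and $\boldsymbol B$ to unit length. The parameter vectors $\boldsymbol\theta=(\boldsymbol A,\boldsymbol B,\boldsymbol C)$ scaled in this way form a closed set $\Theta\subset\mathbb R^{R(I+J+K)}$. The fitted array and the criterion are

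$$\underline Y=\sum_{r=1}^R \boldsymbol a_r\circ\boldsymbol b_r\circ\boldsymbol c_r,\qquad f(\boldsymbol\theta)=\|\underline X-\underline Y\|^2 .$$

By the triangle inequality,

$$\|\underline Y\|\le\|\underline X\|+f(\boldsymbol\theta)^{1/2}. \tag{2}$$

Put $d_r=\|\boldsymbol c_r\|$ and $\boldsymbol c_r=d_r\tilde{\boldsymbol c}_r$, where $\tilde{\boldsymbol c}_r$ is a unit vector, chosen freely if $d_r=0$. The $r$th factor is the unit vector $\boldsymbol f_r=\operatorname{vec}(\boldsymbol a_r\circ\boldsymbol b_r\circ\tilde{\boldsymbol c}_r)$, and $d_r$ is its magnitude. The matrices $\widetilde{\boldsymbol C}$ and $\boldsymbol F$ have columns $\tilde{\boldsymbol c}_r$ and $\boldsymbol f_r$. A fiber of $\underline Y$ is a vector obtained by fixing two indices, such as $\boldsymbol y_{\cdot jk}=(y_{1jk},\dots,y_{Ijk})'$.

For a matrix $\boldsymbol P$ with $R$ columns, the smallest singular value is

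$$\sigma(\boldsymbol P)=\min_{\boldsymbol w\ne\boldsymbol 0}\frac{\|\boldsymbol P\boldsymbol w\|}{\|\boldsymbol w\|}.$$

Its square is the smallest eigenvalue of $\boldsymbol P'\boldsymbol P$, the quantity studied by Krijnen et al.

We measure the size of $\boldsymbol\theta$ by the largest absolute entry of any rank-1 term,

$$m=m(\boldsymbol\theta)=\max_{i,j,k,r}|a_{ir}b_{jr}c_{kr}| .$$

The squared entries of the $r$th term sum to $d_r^2$. Hence,

$$m\le\max_r d_r\le\sqrt{IJK}\,m,\qquad \|\boldsymbol\theta\|^2=2R+\sum_r d_r^2 . \tag{3}$$

A subscript $n$ marks quantities that belong to the member $\boldsymbol\theta_n$ of a sequence in $\Theta$.

## 3. When the Infimum Is Not Attained

The following theorem comprises Theorem 1 and Corollaries 1 and 2 of Krijnen et al. (2008). The convergence of the criterion values need not be monotone.

**Theorem 1.** *Suppose that $f$ does not attain its infimum on $\Theta$ and that $f(\boldsymbol\theta_n)\to\inf f$. Then*

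(a) *$\max_r d_{rn}\to\infty$ and $\|\boldsymbol\theta_n\|\to\infty$;*

(b) *$\sigma(\boldsymbol A_n)$, $\sigma(\boldsymbol B_n)$, $\sigma(\widetilde{\boldsymbol C}_n)$, and $\sigma(\boldsymbol F_n)$ all tend to zero.*

*Proof:* For each $M>0$, the nonempty set $\{\boldsymbol\theta\in\Theta: m\le M\}$ is compact by (3). The minimum of $f$ on this set exceeds $\inf f$, so $\boldsymbol\theta_n$ lies outside it for all large $n$. Thus $m_n\to\infty$, and (3) gives (a).

For any $\boldsymbol\theta$, choose $i,j,k,r$ with $|d_r\,a_{ir}b_{jr}\tilde c_{kr}|=m$. The three fibers through position $(i,j,k)$, and the fitted array itself, are

$$
\begin{aligned}
\boldsymbol y_{\cdot jk}&=\sum_s (d_s\, b_{js}\tilde c_{ks})\,\boldsymbol a_s, &\qquad
\boldsymbol y_{i\cdot k}&=\sum_s (d_s\, a_{is}\tilde c_{ks})\,\boldsymbol b_s,\\
\boldsymbol y_{ij\cdot}&=\sum_s (d_s\, a_{is}b_{js})\,\tilde{\boldsymbol c}_s, &
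\operatorname{vec}\underline Y&=\sum_s d_s\,\boldsymbol f_s .
\end{aligned}\tag{4}
$$

Each has the form $\boldsymbol P\boldsymbol w$, with $\boldsymbol P=\boldsymbol A,\boldsymbol B,\widetilde{\boldsymbol C},\boldsymbol F$, respectively. In each case $\|\boldsymbol P\boldsymbol w\|\le\|\underline Y\|$, and $|w_r|\ge m$ because $|a_{ir}|,|b_{jr}|,|\tilde c_{kr}|\le1$. Therefore,

$$\sigma(\boldsymbol P)\,m\le\|\underline Y\| . \tag{5}$$

Since $m_n\to\infty$ while $\|\underline Y_n\|$ is bounded by (2), we obtain (b). $\square$

A matrix with unit columns has largest singular value at least 1. So (b) also shows that the condition numbers of all four matrices tend to infinity.

Theorem 1 does not say which columns take part in the dependencies. The expansions (4) answer this as well.

**Corollary 1.** *Let $R\ge2$, $\boldsymbol\theta\in\Theta$, and $d_r>0$. In each of $\boldsymbol A$, $\boldsymbol B$, $\widetilde{\boldsymbol C}$, and $\boldsymbol F$, the distance from column $r$ to the span of the other columns is at most $\sqrt{IJK}\,\|\underline Y\|/d_r$.*

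*Proof:* Choose $i,j,k$ to maximize $|a_{ir}b_{jr}c_{kr}|$ for this particular $r$. The maximum is at least $d_r/\sqrt{IJK}$, and hence so is $|w_r|$ in each expansion of (4). The vector $\boldsymbol P\boldsymbol w/w_r$ is column $r$ plus a combination of the other columns, and its length is at most $\|\underline Y\|/|w_r|$. $\square$

Thus, as long as the criterion stays bounded, every factor whose magnitude diverges approaches the span of the others in all three modes. The columns involved need not become proportional; see Stegeman and De Lathauwer (2011) for examples.

## 4. Restrictions under which the Infimum Is Attained

Existence under orthonormality is Theorem 2 of Krijnen et al. (2008), and another simple proof was given by Sørensen, De Lathauwer, Comon, Icart, and Deneire (2012). Existence under non-negativity is due to Lim and Comon (2009). Both follow from the bound $m\le\|\underline Y\|$.

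**Theorem 2.** *Impose either of the following restrictions on $\Theta$:*

(i) *a specified one of $\boldsymbol A$, $\boldsymbol B$, $\boldsymbol C$, with at least $R$ rows, has orthonormal columns (for $\boldsymbol C$, orthogonal columns suffice);*

(ii) *all entries of $\boldsymbol A$, $\boldsymbol B$, and $\boldsymbol C$ are non-negative.*

*Then, on the restricted set, every level set $\{f\le\gamma\}$ is compact and $f$ attains its infimum.*

*Proof:* Under (i), one of $\boldsymbol A$, $\boldsymbol B$, $\widetilde{\boldsymbol C}$ has orthonormal columns, provided that any free columns of $\widetilde{\boldsymbol C}$ are chosen accordingly. This matrix has $\sigma=1$, so (5), which holds for every $\boldsymbol\theta\in\Theta$, gives $m\le\|\underline Y\|$. Under (ii), the same bound follows from $0\le a_{ir}b_{jr}c_{kr}\le y_{ijk}$.

By (2) and (3), each level set is therefore bounded. It is closed because $f$ is continuous and the restricted set is closed. The restricted set is nonempty, so some level set is nonempty, and a minimizer of $f$ on that level set is an optimal solution. $\square$

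## 5. Conclusions and Discussion

The proof of Theorem 1(a) is the standard compactness argument, and we claim nothing new for it. The simplification is in part (b). Krijnen et al. (2008) treat $\boldsymbol F$ first and transfer the result to the parameter matrices by means of the identity

$$\boldsymbol F'\boldsymbol F=\boldsymbol A'\boldsymbol A*\boldsymbol B'\boldsymbol B*\widetilde{\boldsymbol C}'\widetilde{\boldsymbol C}$$

and Schur's inequality for the Hadamard product $*$. In the proof above all four matrices are treated at once, and neither ingredient is needed.

A proof along the lines of Cohen and Gillis (2018) has three steps. It writes an unfolding of $\underline Y$ as $\boldsymbol A\boldsymbol W'$ with $\boldsymbol W$ a Khatri–Rao product, computes the Frobenius norm of $\boldsymbol W$, and applies the inequality $\|\boldsymbol A\boldsymbol W'\|\ge\sigma(\boldsymbol A)\|\boldsymbol W\|$. The first expansion in (4) is a single column of that unfolding. Selecting it by the largest entry of a term replaces these steps by the fact that an entry of a unit vector is at most 1 in absolute value.

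The cost is a constant. Both earlier routes give (5) with $(\sum_r d_r^2)^{1/2}$ in place of $m$, which is larger by a factor of at most $\sqrt{IJKR}$. This changes neither the conclusions of Theorem 1 nor the order of the resulting bound on the smallest singular values.

Finally, the proof of Theorem 1 uses the least squares criterion only through its continuity and the boundedness of $\underline Y_n$. It therefore applies to any real-valued continuous criterion on the space of $I\times J\times K$ arrays whose level sets are bounded. For arrays with more than three modes, one adds a fiber to (4) for each further mode.
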